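\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{defin}{Definition}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}

\title{Threshold Theorems for Weakly-Regular Quantum Networks:\\
Counterexamples and a Short Proof of Corrected Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The design of large quantum networks calls for conditions on individual links
which guarantee a given end-to-end rate. Harney and Pirandola stated two such
threshold theorems for weakly-regular networks. The first confines the flooding
capacity to a window, and the second determines it exactly. We show that both are
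false in their stated generality. We then give a short proof of both, with the
original constants, under additional hypotheses: the users must be deeply
embedded, in a precise sense involving paths and cycles, and a local condition on
neighbour sharing must hold. The proof consists of one lemma and an edge count.
We verify the hypotheses for the honeycomb, triangular and king's lattices, on
large tori and away from the boundary of open patches. For non-adjacent users, and
all parameters for which the window is non-empty, we also characterise the
networks on which each original statement is true.
\end{abstract}
\maketitle

\section{Introduction}

A quantum internet would deliver entanglement and secret keys to users anywhere
on Earth \cite{Kimble}. No single optical fibre can do so at a useful rate, since
its capacity falls exponentially with length \cite{PLOB}. Networks offer a way
around this limit. For pure-loss links, the best end-to-end rate is the capacity
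of a minimum cut between the two users \cite{End2End}. Studies of dense random
networks indicate that this cut tends simply to disconnect one user from its
neighbours \cite{Zhuang,Fletcher}.

Harney and Pirandola \cite{HP} sought a deterministic version of this behaviour in
weakly-regular networks (WRNs). Their main results are Theorems~1 and~2 of the
Supplementary Material of Ref.~\cite{HP}, which were later applied to imperfect
repeaters \cite{HP2}. These give explicit link capacities above which the
end-to-end rate should be comparable, or equal, to the cost of disconnecting a
user. The argument passes through three lemmas, a proposition on boundaries, a
proposed worst-case cut and a separate treatment of users with a common neighbour.
We know of no other proof or correction.

Can these theorems be proved more simply? As stated they cannot be proved at all,
since they have counterexamples. We therefore prove corrected statements, keeping
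the thresholds and the conclusions. The idea is that a cut with few edges can be
shrunk into the neighbourhood of one user without gaining edges, after which it
can be counted directly. The same argument covers open and closed networks, and
users at any separation.

The constants, the picture of cuts growing away from a user and the informal term
``deeply-embedded'' are due to Ref.~\cite{HP}. Our tools are classical. Bounding a
cut by edge-disjoint paths is the easy half of Menger's theorem \cite{Menger}.
Shrinking a cut by intersection is the uncrossing idea of Gomory and Hu
\cite{GomoryHu}, and counting boundary edges along lattice lines is standard in
discrete isoperimetry (see Ref.~\cite{BL} for that subject). The number $2(k-1)$
is familiar from the restricted edge-connectivity of $k$-regular graphs \cite{EH}.
Our balance condition is a bound on fractional arboricity \cite{Payan}, closely
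related to strongly balanced graphs \cite{RV}.

Section~\ref{sec:design} fixes notation and recalls the two claims.
Section~\ref{sec:perf} gives the counterexamples and summarises what is true, and
Section~\ref{sec:concl} records what we leave open. The formal statements and
their complete proofs follow in the Supplementary Material.

\section{Quantum Networks and Cuts\label{sec:design}}

\subsection{Flooding Capacities}

A network is a finite simple graph $\mc N=(P,E)$ with a capacity $c(e)\ge0$ on
each edge. The capacity of a set of edges is the sum over its members. For a node
$x$, let $N_x$ be its set of neighbours, let $B_x=N_x\cup\{x\}$, and let $E_x$ be
its set of incident edges. For $X\subseteq P$, let $\partial X$ be the set of edges
with exactly one end in $X$, and $e(X)$ the number of edges with both ends in $X$.

Fix distinct users $a$ and $b$. Members of $E_a\cup E_b$ are \emph{user edges},
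and all others are \emph{bulk edges}. A \emph{cut} is a set $S\subseteq P$ with
$a\in S$ and $b\notin S$. The \emph{flooding capacity} and the
\emph{min-neighbourhood capacity} are, respectively,
\begin{equation}
\mc F=\min_S c(\partial S),\qquad \mc C=\min\{c(E_a),c(E_b)\}.
\end{equation}
The cuts $\{a\}$ and $P\setminus\{b\}$ show that $\mc F\le\mc C$.

\subsection{Weak Regularity and Threshold Guarantees}

In a $(k,\Lambda)$-WRN every node $x$ has degree $k$, and $\Lambda$ collects the
multisets $\{|N_x\cap N_y|:y\in N_x\}$ which occur. We take $k\ge3$. If the network
has a boundary, these conditions concern only its interior nodes, and we require
the users and their neighbours to be interior. Following Ref.~\cite{HP}, put
\begin{equation}
\delta=\min_{\boldsymbol\lambda\in\Lambda}\ \sum_{\lambda\in\boldsymbol\lambda}(k-1-\lambda).
\end{equation}
A neighbour $y$ of a user $u$ sends $k-1-|N_u\cap N_y|$ edges out of $B_u$, so
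\begin{equation}
\delta\le|\partial B_u|\le k(k-1).\label{eq:ball}
\end{equation}
We study the following two guarantees.
\begin{itemize}
\item[(I)] If every edge has capacity at least $\mc C/\delta$, then
$\dfrac{2(k-1)}{\delta}\,\mc C\le\mc F\le\mc C$.
\item[(II)] If every bulk edge has capacity at least $\mc C/\delta$ and every user
edge has capacity at least $\Big(\dfrac1{k-1}-\dfrac1\delta\Big)\mc C$, then
$\mc F=\mc C$.
\end{itemize}
A guarantee \emph{holds} for a pair of users if it is true for every choice of
capacities. Ref.~\cite{HP} asserts both for users with no common edge or neighbour
in any WRN, and then extends them to all non-adjacent users. For $\mc C>0$ the
window in (I) is empty unless $\delta\ge2(k-1)$, and we consider only this range.

\section{Performance of Weakly-Regular Networks\label{sec:perf}}

\subsection{Two Counterexamples}

\emph{A distant bottleneck.} Take two copies of a large triangle-free $k$-regular
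graph. Delete an edge $xy$ and its copy $x'y'$, and add the edges $xx'$ and $yy'$.
The result is $k$-regular and triangle-free, so $\delta=k(k-1)$. Place one user in
each copy, away from the new edges. Give user edges capacity $k-1$ and bulk edges
capacity $1$. Then $\mc C=\delta$, and all the thresholds in (I) and (II) are met.
However, the two new edges separate the users, so $\mc F\le2<2(k-1)$ and both
guarantees fail.

This refutes the step in Ref.~\cite{HP} according to which a cut using only bulk
edges has at least $\delta$ edges. For $k=3$ the example has the same $(k,\Lambda)$
as the honeycomb, so a repair must look beyond these parameters.

\emph{A bottleneck beside a user.} Take a honeycomb on a large torus and replace
each node by a triangle, attaching one old edge to each corner. Every node has
degree $3$ and multiset $\{0,1,1\}$, so $\delta=4$. Choose two distant users. Give
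the two triangle edges at each user capacity $3/2$, and all other edges capacity
$1$. Then $\mc C=4$, every threshold equals $1$, and both guarantees predict
$\mc F=4$. But the three edges leaving the triangle of $a$ have total capacity $3$.

Thus the mixed cut of $2(k-1)$ edges considered in Ref.~\cite{HP} need not be the
worst one, even in a large network built from a repeating cell.

\subsection{Corrected Guarantees}

We exclude these two kinds of obstruction separately. The users are \emph{deeply
embedded} if, for each user $u$, the edges leaving $B_u$ extend outwards to
edge-disjoint paths, and all these paths meet each of at least $\delta/2$
edge-disjoint cycles (Definition~\ref{def:deep}). A user is \emph{balanced} if no
set of its neighbours spans too many edges (Definition~\ref{def:bal}). For deeply
embedded users we prove:
\begin{itemize}
\item Guarantee (I) holds if $\delta\ge3k-4$ (Theorem~\ref{thm:1}).
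\item Guarantee (II) holds if $\delta\ge2(k-1)$ and both users are balanced
(Theorem~\ref{thm:2}).
\end{itemize}

All these hypotheses are satisfied in the honeycomb, triangular and king's
lattices, on large tori or sufficiently far from the boundary of a patch
(Corollary~\ref{cor:lat}). These are the $k=3$, $6$ and $8$ architectures of
Ref.~\cite{HP}, where the last two are called hexagonal and Manhattan.

For non-adjacent users in any WRN with $\delta\ge2(k-1)$,
Proposition~\ref{prop:exact} gives a necessary and sufficient test for each
guarantee. It shows that (II) requires balance whenever the users also share no
neighbour.

\subsection{Bosonic Lossy Links}

A pure-loss fibre of length $d$ and loss rate $\gamma$ has capacity
$-\log_2(1-10^{-\gamma d})$ \cite{PLOB}. This takes every positive value, so both
counterexamples can be realised with fibres. It is at least $x>0$ exactly when
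\begin{equation}
d\le-\gamma^{-1}\log_{10}(1-2^{-x}).
\end{equation}
Substituting the thresholds for $x$ recovers the maximum link-lengths of
Ref.~\cite{HP}, under the hypotheses of Theorems~\ref{thm:1} and~\ref{thm:2}.

\section{Conclusion\label{sec:concl}}

Weak regularity alone does not imply the threshold guarantees. With deep embedding
and the local conditions above, they follow from a count on at most $k+1$ nodes.

We have not verified our hypotheses for the fourth architecture of Ref.~\cite{HP},
which has $k=16$ and $\delta=128$ and is specified by a drawing. It satisfies
$\delta\ge3k-4$, and Proposition~\ref{prop:exact} would decide any given instance.
Our boundary margins are not optimised, so Corollary~\ref{cor:lat} makes no claim
about the smallest patches drawn there. We have also not re-examined the nodal
density or satellite estimates of that work.

\bigskip
\begin{center}\large\bf Supplementary Material\end{center}
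\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Section~\ref{sec:thr} contains the whole proof of the two corrected theorems.
Section~\ref{sec:lat} checks their hypotheses on lattices, and
Section~\ref{sec:exact} gives the exact test.

\section{Threshold Theorems\label{sec:thr}}

\subsection{Shrinking a Cut}

\begin{defin}\label{def:deep}
\emph{(Deep Embedding):} A system of \emph{rays} for a user $u$ is a family of
edge-disjoint paths, one for each edge of $\partial B_u$. Each path starts in
$B_u$, leaves along its edge at the first step, and never returns to $B_u$. The
users are \emph{deeply embedded} if each has a system of rays, and there are at
least $\delta/2$ edge-disjoint cycles, called \emph{rings}, such that every ray of
either user shares a node with every ring.
\end{defin}

Rays of different users may overlap, and a ray may share edges with a ring.

\begin{lemma}\label{lem:shrink}
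Let the users be deeply embedded, and let $S$ be a cut with $|\partial S|<\delta$.
Then $|\partial S|\ge|\partial(S\cap B_a)|$ or
$|\partial S|\ge|\partial(B_b\setminus S)|$.
\end{lemma}

\begin{proof}
Suppose that one ray of $a$ lies wholly inside $S$ and one ray of $b$ lies wholly
outside $S$. Then every ring has nodes on both sides, and so contains at least two
edges of $\partial S$. This gives $|\partial S|\ge\delta$, a contradiction. By the
symmetry $(a,S)\leftrightarrow(b,P\setminus S)$, we may therefore assume that every
ray of $a$ has a node outside $S$.

Consider an edge of $\partial(S\cap B_a)$. If both its ends are in $B_a$, it is
itself in $\partial S$. Otherwise it begins a ray which starts in $S$, and we assign
to it an edge of $\partial S$ on that ray. The rays are edge-disjoint and contain no
edge with both ends in $B_a$, so this maps $\partial(S\cap B_a)$ injectively into
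$\partial S$.
\end{proof}

\subsection{Threshold Capacities}

Both guarantees are trivial if $\mc C=0$, so we rescale the capacities to make
$\mc C=\delta$. Put
\begin{equation}
\sigma=\frac{\delta}{k-1}-2\ \ge0 .
\end{equation}
The hypothesis of (I) now says that every edge has capacity at least $1$, and we
must show that $c(\partial S)\ge2(k-1)$ for every cut $S$. In (II) the user edges
have capacity at least $1+\sigma$, and we must show that $c(\partial S)\ge\delta$.

The two proofs begin in the same way. If $|\partial S|\ge\delta$, or if
$\partial S$ contains $E_a$ or $E_b$, then $c(\partial S)\ge\delta$ and we are done.
For deeply embedded users, Lemma~\ref{lem:shrink} and symmetry leave only the case
\begin{equation}
|\partial S|\ge|\partial T|,\qquad\text{where}\quad T=\{a\}\cup A,\quad
A=S\cap N_a,\quad j=|A|\ge1.\label{eq:case}
\end{equation}

\begin{theorem}\label{thm:1}
In a $(k,\Lambda)$-WRN with $\delta\ge3k-4$, guarantee \emph{(I)} holds for every
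deeply embedded pair of users.
\end{theorem}

\begin{proof}
Since $k\ge3$ we have $\delta\ge2(k-1)$, so it suffices to show that
$|\partial T|\ge2(k-1)$ in Eq.~(\ref{eq:case}). Each of the $j+1$ nodes of $T$ has
at least $k-j$ neighbours outside $T$. For $j\le k-2$ this gives
\begin{equation}
|\partial T|\ge(j+1)(k-j)=2(k-1)+(j-1)(k-2-j)\ge2(k-1).
\end{equation}
For $j\ge k-1$, the set $T$ is $B_a$ with at most one neighbour $y$ removed.
Removing $y$ loses at most $k-1$ boundary edges and gains the edge $ay$. By
Eq.~(\ref{eq:ball}), $|\partial T|\ge\delta-(k-2)\ge2(k-1)$.
\end{proof}

\begin{defin}\label{def:bal}
\emph{(Balance):} A user $u$ is \emph{balanced} if every non-empty
$A\subseteq N_u$ satisfies
\begin{equation}
e(A)\le\beta\,(|A|-1),\qquad\text{where}\quad
\beta=\frac12\Big(k-\frac{\delta}{k-1}\Big).
\end{equation}
\end{defin}

If $|\partial B_u|=\delta$, then $\beta=e(N_u)/(k-1)$. In that case the condition
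says that the graph on $N_u$ is strongly balanced in the sense of Ref.~\cite{RV}.

\begin{theorem}\label{thm:2}
In a $(k,\Lambda)$-WRN with $\delta\ge2(k-1)$, guarantee \emph{(II)} holds for every
deeply embedded pair of balanced users.
\end{theorem}

\begin{proof}
In Eq.~(\ref{eq:case}), the set $\partial S$ contains $k-j$ edges at $a$, so
$c(\partial S)\ge|\partial T|+\sigma(k-j)$. Summing degrees over $T$ gives
$|\partial T|=k(j+1)-2j-2e(A)$. Since $\delta=(k-1)(2+\sigma)$ and
$2\beta=k-2-\sigma$, this rearranges to
\begin{equation}
|\partial T|+\sigma(k-j)=\delta+2\big[\beta(j-1)-e(A)\big].\label{eq:id}
\end{equation}
The bracket is non-negative because $a$ is balanced.
\end{proof}

\section{Lattice Networks\label{sec:lat}}

We draw the triangular lattice on $\mathbb Z^2$ with steps $\pm(1,0)$, $\pm(0,1)$
and $\pm(1,1)$. The king's lattice also has the steps $\pm(1,-1)$. The parameters
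are as follows.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
Lattice & $k$ & Multiset & $\delta$ & $\beta$\\
\hline
Honeycomb & 3 & $\{0,0,0\}$ & 6 & $0$\\
Triangular & 6 & $\{2,2,2,2,2,2\}$ & 18 & $6/5$\\
King's & 8 & $\{2,2,2,2,4,4,4,4\}$ & 32 & $12/7$\\
\hline
\end{tabular}
\end{center}

\begin{corollary}\label{cor:lat}
Consider a WRN with the parameters of one of these lattices. Suppose it contains a
patch of that lattice consisting of $\delta/2$ nested, node-disjoint cycles and
everything inside them, with $B_a\cup B_b$ on or inside the innermost cycle. In the
king's lattice, let the cycles use only horizontal and vertical edges. Then
\emph{(I)} and \emph{(II)} both hold.
\end{corollary}

\begin{proof}
In each case $\delta\ge3k-4$. We check the other two hypotheses.

\emph{Deep embedding.} In the triangular and king's lattices, continue each edge of
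$\partial B_u$ outwards in a straight line. The set $B_u$ consists of the lattice
points of a convex polygon, so these paths never return to it. They are
edge-disjoint, because two of them on the same line leave $B_u$ in opposite
directions.

In the honeycomb, deleting the edges of any one direction leaves parallel zigzag
lines. Three such lines pass through $u$. Each meets $B_u$ in $u$ and two of its
neighbours, and any two share just one edge, which lies in $E_u$. Removing $u$ from
these lines leaves six edge-disjoint paths, one starting with each edge of
$\partial B_u$.

No lattice edge crosses the given cycles, so each of these infinite paths meets
every cycle at a node. Stop each path when it first reaches the outermost cycle.
This gives the rays, and the cycles are the rings.

\emph{Balance.} In the honeycomb, $N_u$ spans no edges. In the triangular lattice it
spans a $6$-cycle, which meets the bound with equality, and each proper subset spans
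a forest.

In the king's lattice, $N_u$ consists of four side nodes forming a $4$-cycle, and
four corners, each completing a triangle on a different edge of that cycle. If $A$
contains all the side nodes and $q\le4$ corners, then
$e(A)=4+2q\le\frac{12}{7}(3+q)$. Otherwise the only cycles spanned by $A$ are
edge-disjoint triangles, say $t$ of them. Deleting one edge from each leaves a
forest with at least $2t$ edges and at most $|A|-1$ edges. Hence
$e(A)\le|A|-1+t\le\frac32(|A|-1)$.
\end{proof}

For the two lattices on $\mathbb Z^2$, one can take the rectangles at margins
$1,\dots,\delta/2$ around the bounding box of $\{a,b\}$. The corollary then covers
all users in a rectangular patch who are at least $\delta/2$ rows and columns from
its boundary. It also covers all pairs on the $n\times n$ torus with $n>2\delta$,
since the outer rectangle needs at most $\lfloor n/2\rfloor+\delta+1\le n$ rows and
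columns. Likewise, it covers all pairs on a honeycomb torus of $n\times n$ cells for
large $n$, since three surrounding layers of hexagons add only a bounded margin.

\section{Exact Range of Validity\label{sec:exact}}

Call a cut \emph{non-isolating} if $\partial S$ contains neither $E_a$ nor $E_b$.
Let $m(S)$ be the number of user edges in $\partial S$.

\begin{proposition}\label{prop:exact}
Let $a$ and $b$ be non-adjacent users in a $(k,\Lambda)$-WRN with $\delta\ge2(k-1)$.
Guarantee \emph{(I)} holds if and only if every non-isolating cut satisfies
$|\partial S|\ge2(k-1)$. Guarantee \emph{(II)} holds if and only if every
non-isolating cut satisfies $|\partial S|+\sigma m(S)\ge\delta$.
\end{proposition}

\begin{proof}
With $\mc C=\delta$, the left side of each inequality is the sum of the thresholds
over $\partial S$, and so is at most $c(\partial S)$. All other cuts have capacity at
least $\delta$. This proves sufficiency.

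Conversely, let $S$ be a non-isolating cut which violates the relevant inequality.
Give each edge of $\partial S\cup E_a$ its threshold value, $1$ or $1+\sigma$, and
give all other edges capacity $\delta$. By Eq.~(\ref{eq:ball}),
\begin{equation}
c(E_a)\le k(1+\sigma)=\delta+\frac{\delta}{k-1}-k\le\delta .
\end{equation}
Raise the capacity of one edge of $E_a\setminus\partial S$ until $c(E_a)=\delta$.
Some edge of $E_b$ lies outside $\partial S\cup E_a$, so $c(E_b)\ge\delta$. Thus
$\mc C=\delta$ and all thresholds are met, but $c(\partial S)$ is below the promised
value.
\end{proof}

A cut is non-isolating exactly when it leaves some edge at $a$ and some edge at $b$
uncut. Contracting each disjoint pair of such edges in turn reduces either test to
at most $k^2$ minimum-cut computations with fixed weights. These settle the
guarantee for all capacities at once.

\begin{corollary}
In a $(k,\Lambda)$-WRN with $\delta\ge2(k-1)$, suppose that \emph{(II)} holds for a
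pair of users with no common edge or neighbour. Then both users are balanced.
\end{corollary}

\begin{proof}
For non-empty $A\subseteq N_a$, the cut $T=\{a\}\cup A$ is non-isolating and has
$m(T)=k-|A|$. Proposition~\ref{prop:exact} and the identity~(\ref{eq:id}) give
$e(A)\le\beta(|A|-1)$. The same argument applies to $b$.
\end{proof}

For example, the kagome lattice has $k=4$, $\delta=8$ and $\beta=2/3$. Two adjacent
neighbours of a user violate balance, so (II) fails there for every pair of users
with no common edge or neighbour.

\begin{thebibliography}{99}

\bibitem{Kimble} H.~J. Kimble, The quantum internet, Nature \textbf{453}, 1023
(2008).

\bibitem{PLOB} S.~Pirandola, R.~Laurenza, C.~Ottaviani and L.~Banchi, Fundamental
limits of repeaterless quantum communications, Nat. Commun. \textbf{8}, 15043
(2017).

\bibitem{End2End} S.~Pirandola, End-to-end capacities of a quantum communication
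network, Commun. Phys. \textbf{2}, 51 (2019).

\bibitem{Zhuang} Q.~Zhuang and B.~Zhang, Quantum communication capacity transition
of complex quantum networks, Phys. Rev. A \textbf{104}, 022608 (2021).

\bibitem{Fletcher} A.~I. Fletcher, I.~Pedone and S.~Pirandola, Free-space quantum
networks and optimized fiber-reinforcement, arXiv:2608.12636 (2026).

\bibitem{HP} C.~Harney and S.~Pirandola, Analytical methods for high-rate global
quantum networks, PRX Quantum \textbf{3}, 010349 (2022). We refer to the text of
arXiv:2104.10701.

\bibitem{HP2} C.~Harney and S.~Pirandola, End-to-end capacities of
imperfect-repeater quantum networks, Quantum Sci. Technol. \textbf{7}, 045009
(2022).

\bibitem{Menger} K.~Menger, Zur allgemeinen Kurventheorie, Fund. Math.
\textbf{10}, 96 (1927).

\bibitem{GomoryHu} R.~E. Gomory and T.~C. Hu, Multi-terminal network flows,
J. Soc. Indust. Appl. Math. \textbf{9}, 551 (1961).

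\bibitem{BL} B.~Bollob\'as and I.~Leader, Edge-isoperimetric inequalities in the
grid, Combinatorica \textbf{11}, 299 (1991).

\bibitem{EH} A.-H. Esfahanian and S.~L. Hakimi, On computing a conditional
edge-connectivity of a graph, Inform. Process. Lett. \textbf{27}, 195 (1988).

\bibitem{Payan} C.~Payan, Graphes \'equilibr\'es et arboricit\'e rationnelle,
European J. Combin. \textbf{7}, 263 (1986).

\bibitem{RV} A.~Ruci\'nski and A.~Vince, Strongly balanced graphs and random
graphs, J. Graph Theory \textbf{10}, 251 (1986).

\end{thebibliography}
\end{document}
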